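\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Asymptotic Accuracy of Bayesian Estimation for Latent Variables with Redundant Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
When a hierarchical model has more latent dimensions than the distribution generating the data, its parameter space has singularities.
Yamazaki expressed the errors of Bayesian latent variable estimation in this case through the largest poles of certain zeta functions.
His derivation rests on Watanabe's asymptotic formula for the free energy, whose standard proof constructs an empirical process on a resolution of the singularities.
The present paper gives a short proof of Yamazaki's theorem, including the free energy formula.
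An orthogonal projection writes the log density ratio as an inner product of two vectors, one depending on the data and the other on the parameter.
The Cauchy--Schwarz inequality then removes the randomness, and a single convolution turns the pole into the rate.
The proof works in the original coordinates and needs only second moments.
\newline
{\bf Keywords:}
latent variables, Bayesian statistics, singular models, free energy, Tauberian theorems
\end{abstract}

\section{Introduction}
Mixture models and Bayesian networks explain observed data by labels that are not observed.
The accuracy with which these labels are recovered can be measured by the Kullback--Leibler (KL) divergence from their true conditional distribution to the estimated one.
Yamazaki analyzed this error for regular models \cite{Y14}, for labels with a redundant range \cite{Y16}, and for labels with redundant dimensions \cite{Y15}.
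The main result of the last study, Theorem 9 of \cite{Y15}, gives the terms of order $\ln n/n$ and $\ln\ln n/n$ of three error functions.

Each error is a difference of two average free energies divided by $n$.
The whole difficulty therefore lies in the formula
\begin{align}
F(n)=\lambda\ln n-(m-1)\ln\ln n+O(1),\label{eq:FE}
\end{align}
which \cite{Y15} quotes as its Lemma 8 from Watanabe's book \cite{W09}.
The original derivation \cite{W01} compares $F(n)$ with deterministic Laplace integrals.
It does so by estimating the supremum of a normalized empirical process, and it expands the integrals by means of Sato's $b$-function.
The later derivation \cite{W09,W10} resolves the singularities, divides the log density ratio by a monomial in each chart, and studies an empirical process and a state density on the resulting manifold.

Parts of this theory have since been revisited.
Bhattacharya, Pati and Plummer \cite{BPP} replace the state density by probabilistic arguments, once the model is in normal crossing form.
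Lin \cite{Lin} treats the Laplace integral through ideals and resolution.
Wang and Yang \cite{WY} bound the posterior risk from above by a Laplace integral, assuming a Bernstein-type moment condition.

The present paper proves Eq.~(\ref{eq:FE}), and with it Yamazaki's theorem, from two short lemmas.
The poles that occur in the statement are taken as given, as they are in \cite{Y15}.
From there on, we use no resolution map, $b$-function, state density or empirical process theory.
The main external tools are two textbook facts on convergent power series and the uniform boundedness principle.
The comparison with Laplace integrals is Watanabe's strategy, and the convolution argument is classical.
The step we believe to be new is the factorization in Lemma \ref{lem:factor}, which reduces the probabilistic part to the variance of a sum.

Sections \ref{sec:est} and \ref{sec:err} fix the model and the error functions.
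Section \ref{sec:analysis} states the theorem, and its entire proof is in Section \ref{sec:proof}.
Section \ref{sec:BN} treats two-layered Bayesian networks.
Section \ref{sec:dis} discusses the hypotheses and the earlier proofs, and Section \ref{sec:conc} concludes.

\section{Bayesian Estimation of the Labels}
\label{sec:est}
This section recalls the setting of \cite{Y15}.
The learning model is a jointly measurable density $p(x,y|w)$ of an observable variable $x$ and a latent variable $y\in\{1,\dots,L\}^K$.
The prior $\varphi(w)$ is a probability density on a compact set $W\subset\mathbb{R}^d$.
The true model has $K^*<K$ latent dimensions, each with range $L^*\le L$.
We write $y=(y^{(1)},y^{(2)})$, where $y^{(1)}$ consists of the first $K^*$ coordinates.
We also write $y^{(1)}=(y^{(11)},y^{(12)})$, where $y^{(11)}$ consists of the first $K_t<K^*$ coordinates.

The pairs $(x_i,y_i^{(1)})$, $i=1,\dots,n$, are drawn independently from the true density $q(x,y^{(1)})$.
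The sequences of the $x_i$, $y_i$, $y_i^{(1)}$, $y_i^{(2)}$ and $y_i^{(11)}$ are denoted by $X^n$, $Y^n$, $Y_1^n$, $Y_2^n$ and $Y_{11}^n$.
The estimated and the true distributions of the labels are
\begin{align}
p(Y^n|X^n)=\frac{\int\prod_{i}p(x_i,y_i|w)\varphi(w)dw}{\int\prod_{i}p(x_i|w)\varphi(w)dw},
\qquad
q(Y_1^n|X^n)=\prod_{i}\frac{q(x_i,y_i^{(1)})}{q(x_i)}.\label{eq:est}
\end{align}
Throughout, a label omitted from $p$ or $q$ has been summed out.

\section{Error Functions in the Redundant Case}
\label{sec:err}
Let $E$ be the expectation under the true model, over both the data and their labels.
The three errors of \cite{Y15} are
\begin{align}
D_{r1}(n)&=\frac1nE\bigg[\ln\frac{q(Y_1^n|X^n)}{p(Y_1^n,Y_2^n=1|X^n)}\bigg],\\
D_{r2}(n)&=\frac1nE\bigg[\ln\frac{q(Y_1^n|X^n)}{p(Y_1^n|X^n)}\bigg],\\
D_{r3}(n)&=\frac1nE\bigg[\ln\frac{q(Y_{11}^n|X^n)}{p(Y_{11}^n|X^n)}\bigg].
\end{align}
The first fixes every redundant label at the value one.
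The second sums out the redundant labels, and the third also sums out $y^{(12)}$.

\section{Asymptotic Analysis of the Errors}
\label{sec:analysis}
This section expresses the errors by free energies, states the theorem, and proves it.

\subsection{Free Energy Functions}
Each of the following four symbols $A$ specifies a variable $u$, its true density $q_A$, and a model $p_A$.
\begin{center}
\begin{tabular}{c||c|c|c|c}
$A$ & $u$ & $q_A(u)$ & $p_A(u|w)$ & error $D_A$\\
\hline
$X$ & $x$ & $q(x)$ & $p(x|w)$ & \\
$XY_1C$ & $(x,y^{(1)})$ & $q(x,y^{(1)})$ & $p(x,y^{(1)},y^{(2)}=1|w)$ & $D_{r1}$\\
$XY_1$ & $(x,y^{(1)})$ & $q(x,y^{(1)})$ & $p(x,y^{(1)}|w)$ & $D_{r2}$\\
$XY_{11}$ & $(x,y^{(11)})$ & $q(x,y^{(11)})$ & $p(x,y^{(11)}|w)$ & $D_{r3}$
\end{tabular}
\end{center}
Let $f_A(u,w)=\ln\{q_A(u)/p_A(u|w)\}$ be the log density ratio, and define
\begin{align}
H_A(w)&=E[f_A(u,w)],\\
F_A(n)&=-E\bigg[\ln\int e^{-\sum_{i=1}^nf_A(u_i,w)}\varphi(w)dw\bigg],\\
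J_A(t)&=\int e^{-tH_A(w)}\varphi(w)dw,\\
\zeta_A(z)&=\int H_A(w)^z\varphi(w)dw.
\end{align}
Since $p_A(\cdot|w)$ has total mass at most one, $E[e^{-f_A}]\le1$, and hence
\begin{align}
H_A(w)\ge E\big[e^{-f_A(u,w)}-1+f_A(u,w)\big],\label{eq:H}
\end{align}
where the integrand is nonnegative.
Summation over labels commutes with the product and the integral in Eq.~(\ref{eq:est}).
Taking logarithms there gives
\begin{align}
nD_A(n)=F_A(n)-F_X(n)\label{eq:diff}
\end{align}
whenever the free energies are finite.

\subsection{Asymptotic Errors}
We use two conditions, each for all four symbols $A$.
\begin{description}
\item[(A1)] The map $w\mapsto f_A(\cdot,w)$ is analytic with values in $L^2(q_A)$.
That is, for each $w_0\in W$ there are $r>0$ and functions $c_\alpha$, $\alpha\in\mathbb{N}^d$, with $\sum_\alpha\|c_\alpha\|_{L^2(q_A)}<\infty$, such that
$f_A(\cdot,w)=\sum_\alpha c_\alpha\{(w-w_0)/r\}^\alpha$ for all $w\in W$ with $\|w-w_0\|_\infty<r$.
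\item[(A2)] The largest pole of $\zeta_A$ is $-\lambda_A<0$, and its order is $m_A$.
Precisely, the integral $\zeta_A(z)$ converges for $-\lambda_A<\mathrm{Re}\,z<0$ and continues meromorphically to a neighborhood of $-\lambda_A$, with a pole of order $m_A$ at that point.
\end{description}

Condition (A1) and the compactness of $W$ are among the standing hypotheses of the result of \cite{W09} that \cite{Y15} invokes.
Those hypotheses require $L^s(q)$-valued analyticity with $s\ge2$, as well as further integrability conditions that we do not need (see also \cite[Section 2]{W10}).
In \cite{Y15} they are abbreviated to analyticity of $H_A$ and $\varphi$.
Section \ref{sec:finite} shows that this abbreviation suffices when $x$ takes finitely many values.
Example \ref{ex:wild} shows that, in general, the theorem would be false if the abbreviation were read literally.

Condition (A2) is the definition of the constants in the theorem.
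The continuation that makes this definition meaningful for analytic models is classical \cite{Atiyah}, and \cite{Y15} presupposes it in the same way.
Convergence up to the largest pole is not an additional assumption: by Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II]{Widder}.

\begin{theorem}[Theorem 9 in \cite{Y15}]
\label{th:main}
Under (A1) and (A2),
\begin{align*}
D_{r1}(n)&=(\lambda_{XY_1C}-\lambda_X)\frac{\ln n}{n}-(m_{XY_1C}-m_X)\frac{\ln\ln n}{n}+O\Big(\frac1n\Big),\\
D_{r2}(n)&=(\lambda_{XY_1}-\lambda_X)\frac{\ln n}{n}-(m_{XY_1}-m_X)\frac{\ln\ln n}{n}+O\Big(\frac1n\Big),\\
D_{r3}(n)&=(\lambda_{XY_{11}}-\lambda_X)\frac{\ln n}{n}-(m_{XY_{11}}-m_X)\frac{\ln\ln n}{n}+O\Big(\frac1n\Big).
\end{align*}
\end{theorem}
In particular, the remainders are $o(\ln\ln n/n)$, as stated in \cite{Y15}.

\subsection{Proof of Theorem \ref{th:main}}
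\label{sec:proof}
We fix $A$ and omit it from the notation.
We need two standard facts on the ring $\mathcal{O}$ of convergent real power series in $d$ variables.
First, $\mathcal{O}$ is a Noetherian local ring \cite{Ruiz}; the $k$th power of its maximal ideal $\mathfrak{m}$ consists of the series with no terms of degree less than $k$.
Second, every ideal $I$ of a Noetherian local ring satisfies
\begin{align}
I=\bigcap_{k\ge1}(I+\mathfrak{m}^k).\label{eq:krull}
\end{align}
This is Krull's intersection theorem \cite[Corollary 10.19]{AM}.

The first lemma separates the data from the parameter.
The norm of the real Hilbert space $\ell^2$ is written $|\cdot|$.
\begin{lemma}
\label{lem:factor}
Under (A1), there are measurable $\ell^2$-valued maps $c(u)$ and $v(w)$ with $E|c(u)|^2<\infty$ such that, for every $w\in W$,
\begin{align}
f(u,w)=\langle c(u),v(w)\rangle\ \text{ almost surely},\qquad |v(w)|^2\le H(w).
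\end{align}
\end{lemma}
{\bf (Proof):}
We first work near a point $w_0\in W$, and take $w_0=0$ and $r=1$.
Put $c(u)=(c_\alpha(u))_\alpha$ and $e(w)=(w^\alpha)_\alpha$.
Then $E|c|^2<\infty$.
For $w\in W\cap[-\frac12,\frac12]^d$, we have $|e(w)|\le2^d$ and $f(u,w)=\langle c(u),e(w)\rangle$ almost surely.
Define
\begin{align*}
I&=\big\{g\in\mathcal{O}:\ |g|\le C_g\sqrt{H}\text{ on a neighborhood of $0$ in $W$, for some }C_g\big\},\\
V&=\big\{b\in\ell^2:\ \textstyle\sum_\alpha b_\alpha w^\alpha\in I\big\}.
\end{align*}
The set $I$ is an ideal.
Membership in $I+\mathfrak{m}^k$ is a linear condition on finitely many coefficients, so Eq.~(\ref{eq:krull}) shows that $V$ is a closed subspace.
Let $v(w)$ be the orthogonal projection of $e(w)$ onto $V$.

\emph{The projection is small.}
We claim that $|v|\le C\sqrt{H}$ near $0$ in $W$, for some $C>0$.
Otherwise there are $w_k\to0$ in $W$ with $|v(w_k)|>k\sqrt{H(w_k)}$.
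For each $b\in V$ and all large $k$,
\begin{align*}
\bigg|\Big\langle b,\frac{k\,v(w_k)}{|v(w_k)|}\Big\rangle\bigg|
=\frac{k\,|\langle b,e(w_k)\rangle|}{|v(w_k)|}
\le\frac{C_b\,k\sqrt{H(w_k)}}{|v(w_k)|}\le C_b.
\end{align*}
Thus a sequence of vectors of norm $k$ is weakly bounded in $V$, which contradicts the uniform boundedness principle.

\emph{The projection does not change $f$.}
Let $b'\perp V$ and $R>0$.
Let $\chi$ be the indicator of $\{|c(u)|\le R\}$, and put $b=E[\chi\langle c,b'\rangle c]\in\ell^2$.
Where $\chi=1$ we have $|f|\le2^dR$, and therefore $f^2\le C_R(e^{-f}-1+f)$ for a constant $C_R$.
By Eq.~(\ref{eq:H}),
\begin{align*}
\langle b,e(w)\rangle^2=\big(E[\chi\langle c,b'\rangle f]\big)^2
\le R^2|b'|^2E[\chi f^2]\le R^2|b'|^2C_RH(w).
\end{align*}
Hence $b\in V$, and $0=\langle b,b'\rangle=E[\chi\langle c,b'\rangle^2]$.
Since $R$ is arbitrary, $\langle c,b'\rangle=0$ almost surely.
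The choice $b'=e(w)-v(w)$ gives $f(u,w)=\langle c(u),v(w)\rangle$ almost surely.

Finally, cover $W$ by finitely many open neighborhoods as above, with data $(c^{(j)},v^{(j)},C^{(j)})$.
In the direct sum of the copies of $\ell^2$, take $c=(C^{(j)}c^{(j)})_j$.
Let $v(w)$ have the entry $v^{(j)}(w)/C^{(j)}$ for the first neighborhood containing $w$, and zero for the others.
{\bf (End of Proof)}

\medskip
The second lemma turns the pole into a rate.
\begin{lemma}
\label{lem:tauber}
Under (A2), $-\ln J(t)=\lambda\ln t-(m-1)\ln\ln t+O(1)$ as $t\to\infty$.
\end{lemma}
{\bf (Proof):}
Put $h(s)=e^{\lambda s}J(e^s)$ for $s\in\mathbb{R}$.
We must show that $h(s)/s^{m-1}$ stays between two positive constants for large $s$.
Since $J$ is nonincreasing and at most one,
\begin{align}
0\le h(s)\le e^{\lambda s},\qquad h(s+t)\le e^{\lambda t}h(s)\quad(t\ge0).\label{eq:mono}
\end{align}
For $0<\mathrm{Re}\,z<\lambda$, Fubini's theorem gives
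\begin{align*}
\int_{\mathbb{R}}h(s)e^{-zs}ds=\Gamma(\lambda-z)\,\zeta(z-\lambda).
\end{align*}
The right-hand side has a pole of order $m$ at $z=0$.
Its principal part is $\int_0^\infty P(s)e^{-zs}ds$ for a polynomial $P(s)=\gamma s^{m-1}+\cdots$ with $\gamma\ne0$.
Set $P(s)=0$ for $s<0$.
Then $T(z)=\int_{\mathbb{R}}(h-P)(s)e^{-zs}ds$ extends holomorphically to a disc $|z|<2\delta$.

Choose an even, rapidly decreasing probability density of the form $\kappa(s)=\int_{-\delta}^{\delta}\psi(\tau)e^{\mathrm{i}\tau s}d\tau$, with $\psi$ smooth.
For example, normalize the square of the Fourier transform of an even bump function on $[-\delta/2,\delta/2]$.
For small $\varepsilon>0$,
\begin{align*}
\int_{\mathbb{R}}(h-P)(t)e^{-\varepsilon t}\kappa(s-t)dt
=\int_{-\delta}^{\delta}T(\varepsilon+\mathrm{i}\tau)\psi(\tau)e^{\mathrm{i}\tau s}d\tau.
\end{align*}
Let $\varepsilon\downarrow0$, using monotone convergence for $h$ on $t>0$ and dominated convergence for the other terms.
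By the Riemann--Lebesgue lemma, the limit of the right-hand side tends to zero as $s\to\infty$.
Therefore
\begin{align}
(h*\kappa)(s)=(P*\kappa)(s)+o(1)=(\gamma+o(1))s^{m-1},\label{eq:conv}
\end{align}
and $\gamma>0$ because $h\ge0$.

By Eq.~(\ref{eq:mono}), $(h*\kappa)(s)\ge h(s)\int_0^\infty e^{-\lambda t}\kappa(t)dt$.
Together with $h(s)\le e^{\lambda s}$, this gives the upper bound $h(s)\le C(1+|s|)^{m-1}$ on all of $\mathbb{R}$.
For $s\ge1$ we have $1+|s-t|\le2s(1+|t|)$.
We can thus fix $B$ so that the range $|t|>B$ contributes at most $\gamma s^{m-1}/2$ to $\int h(s-t)\kappa(t)dt$ for all $s\ge1$.
The range $|t|\le B$ contributes at most $e^{2\lambda B}h(s-B)$, by Eq.~(\ref{eq:mono}).
Now Eq.~(\ref{eq:conv}) gives the lower bound $e^{2\lambda B}h(s-B)\ge(\gamma/2+o(1))s^{m-1}$.
{\bf (End of Proof)}

\medskip
{\bf (Proof of Theorem \ref{th:main}):}
With $c$ and $v$ from Lemma \ref{lem:factor}, put $\xi_n=n^{-1/2}\sum_{i=1}^n\{c(u_i)-E[c]\}$.
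By independence, $E|\xi_n|^2\le E|c|^2$.
For each $w$, almost surely,
\begin{align}
\Big|\sum_{i=1}^nf(u_i,w)-nH(w)\Big|=\big|\langle\xi_n,\sqrt{n}\,v(w)\rangle\big|\le\frac{|\xi_n|^2}{2}+\frac{nH(w)}{2}.\label{eq:CS}
\end{align}
By Fubini's theorem, almost every sample satisfies this for almost every $w$.
We exponentiate, integrate against $\varphi$, and take the expected logarithm, which gives
\begin{align}
-\ln J(n/2)-\tfrac12E|c|^2\le F(n)\le-\ln J(3n/2)+\tfrac12E|c|^2.\label{eq:sandwich}
\end{align}
By Lemma \ref{lem:tauber}, both bounds are $\lambda\ln n-(m-1)\ln\ln n+O(1)$.
This proves Eq.~(\ref{eq:FE}) for each $A$, and Eq.~(\ref{eq:diff}) gives the theorem.
{\bf (End of Proof)}

\subsection{Extension to Finite Sample Spaces}
\label{sec:finite}
In a discrete model, (A1) can fail because some probabilities vanish on the boundary of $W$.
In that case the following lemma replaces Eq.~(\ref{eq:sandwich}).
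\begin{lemma}
\label{lem:finite}
Let $u$ take $N<\infty$ values with positive true probability, the smallest probability being $q_{\min}$.
If $J(n)>0$, then
\begin{align}
-\ln\big\{J(n/6)+e^{-nq_{\min}/8}\big\}-2(N-1)\le F(n)\le-\ln J(n).
\end{align}
Consequently, Theorem \ref{th:main} holds without (A1) when $x$ takes finitely many values.
\end{lemma}
{\bf (Proof):}
Jensen's inequality for the density $\rho=e^{-nH}\varphi/J(n)$ gives
\begin{align*}
-\ln\int e^{-\sum_if(u_i,w)}\varphi(w)dw\le-\ln J(n)+\int\Big\{\sum_if(u_i,w)-nH(w)\Big\}\rho(w)dw.
\end{align*}
The last term has mean zero, which proves the upper bound.

For the lower bound, put $g=e^{-f/2}-1$ and $G(w)=-2E[g]$.
Then $f\ge-2g$ and $E[g^2]=E[e^{-f}]-1+G\le G$.
Let $n_u$ be the number of occurrences of $u$ in the sample.
The statistic $Q=\sum_u\{n_u-nq(u)\}^2/\{nq(u)\}$ has mean $N-1$, and the Cauchy--Schwarz inequality gives
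\begin{align*}
\sum_if(u_i,w)\ge nG-2\sqrt{nGQ}\ge nG/2-2Q.
\end{align*}
If $G\le q_{\min}/4$, then $|g|\le1/2$, so $f=-2\ln(1+g)\le-2g+2g^2$ and $H\le3G$.
Hence $e^{-nG/2}\le e^{-nH/6}+e^{-nq_{\min}/8}$ for every $w$, which proves the lower bound.
The last assertion follows from Lemma \ref{lem:tauber} and Eq.~(\ref{eq:diff}).
{\bf (End of Proof)}

\section{Errors in Two-Layered Bayesian Networks}
\label{sec:BN}
This section applies Lemma \ref{lem:finite} to the example of \cite[Section 5]{Y15}.
It is not needed for Theorem \ref{th:main}.

\subsection{Model Settings}
The network has $K$ independent binary latent nodes and $M$ binary observable nodes, which are independent given $y$.
All nodes take values in $\{0,1\}$.
The parameters are $a_k=p(y_k=0)$ and $b_{yj}=p(x_j=0|y)$.
They have independent symmetric beta priors, with hyperparameters $\eta_1$ and $\eta_2$, respectively.
The true network has $K^*$ latent nodes and $d^*=K^*+2^{K^*}M$ parameters, all in $(0,1)$.

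\subsection{Asymptotic Errors}
The following corollary implies the lower bound in Theorem 13 of \cite{Y15}, and its proof needs no blow-up.
\begin{corollary}
In this network,
\begin{align}
D_{r1}(n)-D_{r2}(n)\ge\frac{(K-K^*)\eta_1}{2}\,\frac{\ln n}{n}-O\Big(\frac1n\Big).
\end{align}
\end{corollary}
{\bf (Proof):}
Writing $\mathrm{kl}$ for the KL divergence of Bernoulli distributions, we have
\begin{align*}
H_{XY_1C}(w)={}&\sum_{k\le K^*}\mathrm{kl}(a_k^*,a_k)
+\sum_{y^{(1)},j}q(y^{(1)})\,\mathrm{kl}(b^*_{y^{(1)}j},b_{y^{(1)}1\dots1j})\\
&-\sum_{k>K^*}\ln(1-a_k).
\end{align*}
Thus $J_{XY_1C}(t)$ is a product of one-dimensional beta integrals.
Of these, $d^*$ have order $t^{-1/2}$ and $K-K^*$ have order $t^{-\eta_1}$.
Lemma \ref{lem:finite} gives $F_{XY_1C}(n)=\{d^*/2+(K-K^*)\eta_1\}\ln n+O(1)$.

Now let the $d^*$ parameters in the first two sums be within $n^{-1/2}$ of their true values, and let $a_k\le n^{-1/2}$ for $k>K^*$.
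On this box $f_{XY_1}=O(n^{-1/2})$.
Equality holds in Eq.~(\ref{eq:H}) for $A=XY_1$, so $H_{XY_1}=O(1/n)$ there.
The prior mass of the box has order $n^{-\{d^*+(K-K^*)\eta_1\}/2}$.
Hence $F_{XY_1}(n)\le\frac12\{d^*+(K-K^*)\eta_1\}\ln n+O(1)$, and subtraction gives the result.
{\bf (End of Proof)}

\medskip
Theorem 13 of \cite{Y15} also states upper bounds on $D_{r1}$ and $D_{r2}$, with coefficients at most $(K-K^*)\eta_1$.
These cannot hold for all $M$.
Take $M=1$ and $K^*=2$.
The function $p(x=0|w)$ has nonzero gradient at the interior points where every $b_{y1}$ equals $q(x=0)$.
Thus $H_X=O(1/n)$ on a set whose prior mass has order $n^{-1/2}$, and $F_X(n)\le\frac12\ln n+O(1)$.
On the other hand, $H_{XY_1}\ge\sum_{k\le2}\mathrm{kl}(a_k^*,a_k)$ gives $F_{XY_1}(n)\ge\ln n-O(1)$.
Therefore $nD_{r1}(n)\ge nD_{r2}(n)\ge\frac12\ln n-O(1)$, which exceeds both bounds when $(K-K^*)\eta_1<1/2$.

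\section{Discussion}
\label{sec:dis}
We first explain why a hypothesis such as (A1) is needed, and then compare the proof with the earlier ones.

\subsection{Analyticity of the Log Density Ratio}
For continuous $x$, analyticity of the averages $H_A$ and of the prior does not imply the formulas of Theorem \ref{th:main}.
\begin{example}
\label{ex:wild}
\rm
Let $w=(\theta,s,t)$ be uniform on $[-1,1]\times[0,\frac12]\times[0,1]$.
Let $x=(x',x'')$, where $x'$ is uniform on $[0,1)$ and, independently, $x''$ is normal with mean $\theta$ and variance one.
Divide $[0,1)$ into $\lceil s^{-12}\rceil$ equal cells, or one cell if $s=0$.
When $x'$ lies in the $j$th cell, let the first label take the values $1$ and $2$ with probabilities $(1\pm s)/2$ and $(1\mp s)/2$, where the $j$th binary digit of $t$ selects the sign.
All other labels equal one, and the true model is given by $\theta=s=0$.

Then $H_X=\theta^2/2$, and the other three $H_A$ equal $\theta^2/2-\frac12\ln(1-s^2)$.
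All four are analytic, with $\lambda_X=1/2$ and $\lambda_A=1$ otherwise.
The formulas would give $nD_A(n)\sim\frac12\ln n$.

However, the ratio of the estimated to the true probability of the labels is $2\iint\prod_i(1\pm s)\,dt\,ds$, which is always at least $2^{-n}$.
With probability at least $1-1/n$, the $x_i'$ are more than $n^{-3}$ apart.
They then lie in distinct cells for every $0<s\le n^{-1/4}$.
Since the digits of $t$ are independent, the integral over $t$ equals one for these $s$, and the ratio is at least $n^{-1/4}$ when $n\ge16$.
Hence $nD_A(n)\le\frac14\ln n+\ln2$.
\end{example}

\subsection{Relation to the Earlier Proofs}
The idea of bounding the free energy by Laplace integrals, through the fluctuation of $\sum_if(u_i,w)$ divided by $\sqrt{nH(w)}$, is due to Watanabe \cite{W01}; see also \cite[Section 4.2]{W10}.
As we recall it, \cite{W01} controls this fluctuation with a finite decomposition of $f$ based on Weierstrass preparation.
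The use of finiteness properties of analytic germs should therefore also be credited to that work.

Lemma \ref{lem:factor} takes the place of Watanabe's standard form \cite{W09,W10}, in which $f$ becomes, after resolution, a monomial times a function of both the data and the parameter.
That function still depends on the parameter, so the supremum of its empirical process must be estimated.
When the factors are allowed to be vectors, no change of coordinates is necessary, and the random factor is free of the parameter.
Equation (\ref{eq:CS}) is then uniform in $w$ with no further argument.
The variance condition $E[f^2]\le CH$, which is often assumed separately, follows from the lemma.

The method of Lemma \ref{lem:tauber} is that of the Wiener--Ikehara theorem, which Delange \cite{Delange} extended to poles of higher order.
For a simple pole, it is known that a short boundary segment suffices for two-sided bounds; see Graham and Vaaler \cite{GV} and Tranoy and Vindas \cite{TV}.
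The proof in \cite{TV} uses the same kind of kernel and the same truncation as ours.
This local form fits the present problem because constant factors in $J$ affect $F$ only by $O(1)$.
Neither the other poles of $\zeta$ nor its growth on vertical lines is needed.

\section{Conclusions}
\label{sec:conc}
The present paper proved the asymptotic forms of the three errors for latent variables with redundant dimensions, with remainder $O(1/n)$.
The proof consists of a projection, the Cauchy--Schwarz inequality and a convolution, and it includes the free energy formula on which the original derivation relies.
It does not identify the bounded term of the free energy, which the theorem does not require.
Resolution of singularities remains the natural tool for that finer question, for establishing the continuation of the zeta function, and for computing $\lambda_A$ and $m_A$ in a given model.

\end{document}
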